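\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}
\def\C{\mathbb{C}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\F{\mathrm{F}}\def\X{\mathcal{X}}\def\L{\mathcal{L}}\def\CS{\mathcal{CS}}
\def\rd{\mathrm{d}}\def\id{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\vc}{vec}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}

\title{A localized Burer--Monteiro estimator for quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:} Suppose that an $n$-qubit state of rank $p$ is measured $m$ times in each of the $3^n$ Pauli bases, so that $N=m3^n$ copies are used. The PAC-Bayesian bound of Adel et al.\ [arXiv:2601.08775] gives a squared Frobenius error of order $p3^n/N$, up to logarithms. We construct a rank-adaptive estimator whose error on the same data is exponentially smaller. For every pure state and every $m\ge4$, its risk is $O(2^n/N)$, with no logarithmic factor. No measurement scheme, even a collective one, has a better rate. For mixed states, its risk is $6^{n/2+o(n)}/N$ whenever $p$ and $m$ are subexponential in $n$, and we prove that this is optimal for these measurements. The main step shows that a draw from a Burer--Monteiro posterior confines the unknown state to a subspace whose dimension is a small power of $2^n$.

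\section{Introduction}

The simplest way to characterize a register of qubits is to measure each qubit along one of three axes, and to repeat this for every combination of axes. This \emph{complete measurement setting} needs no entangling gate and no feedback, which explains its wide use in quantum tomography. Since the states prepared in experiments are often pure or of low rank, it is natural to ask how accurately such states can be recovered from these data.

A state of rank $p$ on $n$ qubits has about $p2^n$ parameters, yet the available error bounds scale as $p3^n$. The extra factor $(3/2)^n$ has a concrete origin. The orthogonal states $|0\cdots0\rangle\pm|1\cdots1\rangle$ give identical statistics as soon as one qubit is measured along the $z$ axis, so at most a fraction $(2/3)^n$ of the experiments can tell them apart. Existing bounds pay this price for every parameter. We show that few parameters are so hard to see, and that these can be located and estimated separately.

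\subsection{Related works}

Mai and Alquier \cite{MA} introduced pseudo-Bayesian estimators for the complete measurement setting, with the rate $p3^n/N$ in squared Frobenius norm, up to logarithms. Adel et al.\ \cite[Theorem 1]{Adel} state the same rate for a posterior on Burer--Monteiro factors, and this is the result that we improve. Projected least squares also attains this rate \cite{GKKT}. To our knowledge, no better uniform bound has been published for states of small rank in this setting. An asymptotic lower bound of order $p2^n/N$ is given in \cite[Theorem 3]{BGK}.

Grewal et al.\ \cite{Grewal} showed that pure states can be learned from Pauli measurements at the rate $2^n/N$, up to polylogarithmic factors and in nearly optimal time. They use a purpose-built design, in which an initial segment of the qubits is measured along the $z$ axis. Their result does not apply when all bases are used equally often. For uniformly random bases, Acharya et al.\ \cite{ADLY} bound the variance of fidelity estimation by $2^{0.9675n}$. Lemma \ref{lem:weak} below is a bound of the same type, with a smaller base.

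Several of our tools are borrowed. Testing a few qubits against a predicted state after measuring all the others is the idea behind the certification protocol of Huang, Preskill and Soleimanifar \cite{HPS}. They need a spectral gap, which they establish for almost all states. We instead count the small eigenvalues of the test operator, for every state. Tempered posteriors and their localized analysis go back to \cite{Zhang,Catoni}, and state-dependent reconstruction operators to \cite{DP,Zhu}. Our tensorization argument is modelled on the multiplicativity of completely bounded norms \cite{DJKR}.

\subsection{Contributions}

We keep the measurement model and the loss of \cite{Adel} and change only the estimator, which is not told the rank.
\begin{itemize}
\item For pure states, we replace $3^n/N$ by $2^n/N$ and remove all logarithms. This is the minimax rate up to an absolute constant, for all $n$ and all $m\ge4$.
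\item For rank $p\ge2$, we prove the bound $p^{10/3}\sqrt{m\log N}\,6^{n/2}/N$ and the minimax lower bound $6^{n/2}/(n^2N)$. The correct base is therefore $\sqrt6\approx2.449$ when $p$ and $m$ are $e^{o(n)}$.
\end{itemize}
In particular, four repetitions of each experiment already give an exponentially small error for states of bounded rank, whereas $p3^n/N=p/m$ does not tend to zero for fixed $m$.

\section{Bayesian quantum tomography}

Let $d=2^n$, let $\CS$ be the set of $d\times d$ density matrices, and let $\rho^0\in\CS$ be the unknown state. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_4$ for the Schatten $4$-norm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Let $\X=\{1,2,3\}\times\{-1,1\}$. An element $x=((a_1,s_1),\dots,(a_n,s_n))$ of $\X^n$ records an experiment $a$ and an outcome $s$. With $\sigma_1,\sigma_2,\sigma_3$ the Pauli matrices, set
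\[
P_x=\bigotimes_{i=1}^n\frac{I+s_i\sigma_{a_i}}2,\qquad \rho(x)=\tr(P_x\rho).
\]
Experiment $a$ returns $s$ with probability $\rho^0(x)$. Each experiment is repeated $m\ge4$ times independently, and $N=m3^n$. We form four disjoint batches $\mathcal B_1,\dots,\mathcal B_4$, each containing $\lfloor m/4\rfloor$ repetitions of every experiment. Their common size $N'$ is at least $\max\{3^n,N/7\}$.

For positive semidefinite $\rho$ and $\tau$, the squared Hellinger distance between their statistics is
\[
h^2(\rho,\tau)=3^{-n}\sum_{x\in\X^n}\Big(\sqrt{\rho(x)}-\sqrt{\tau(x)}\Big)^2 .
\]
A family $D=(D_x)_{x\in\X^n}$ of Hermitian matrices is a \emph{dual frame} if $3^{-n}\sum_x\tr(P_xM)D_x=M$ for every matrix $M$. Each dual frame gives unbiased estimators
\[
\tilde\rho_j(D)=\frac1{N'}\sum_{x\in\mathcal B_j}D_x .
\]
Least squares corresponds to $\bar D_x=\bigotimes_i\frac12(I+3s_i\sigma_{a_i})$. All proofs are in the Appendix.

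\begin{lemma}\label{lem:weak}
Let $\kappa=1+1/\sqrt2$. For all $\rho\in\CS$ and $O\in\C^{d\times d}$,
\begin{equation}\label{eq:weak}
3^{-n}\sum_x\rho(x)\,|\tr(O\bar D_x)|^2\le\kappa^n\|O\|_\F^2,\qquad 3^{-n}\sum_x\rho(x)\bar D_x^2\preceq3^nI .
\end{equation}
Moreover, for all positive semidefinite $\rho,\tau$,
\begin{equation}\label{eq:FH}
\|\rho-\tau\|_\F^2\le2\kappa^n\tr(\rho+\tau)\,h^2(\rho,\tau).
\end{equation}
\end{lemma}

The second bound in \eqref{eq:weak} is the one used in \cite{GKKT}.

\section{A localized Burer--Monteiro formulation}

As in \cite{Adel}, we write a state of rank at most $r$ as $YY^*$, with $Y\in\C^{d\times r}$ and $\|Y\|_\F=1$. Throughout, $r\in\{1,2,4,\dots,d\}$. Our prior $\nu_r$ is the uniform distribution on this sphere. We use the square root of the likelihood of the first batch:
\[
\hat\nu_r(\rd Y)\propto\prod_{x\in\mathcal B_1}\sqrt{\tr(P_xYY^*)}\;\nu_r(\rd Y).
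\]

\begin{lemma}\label{lem:pac}
If $\rank\rho^0\le r$, then $\E\int h^2(\rho^0,YY^*)\,\hat\nu_r(\rd Y)\le Crd\log(N)/N$. For $r=1$, the factor $\log N$ can be omitted.
\end{lemma}

Combining this with \eqref{eq:FH} would lose an exponential factor. We use a posterior draw only to find a subspace that nearly supports $\rho^0$.

Let $t=1$ if $r=1$, and $t=\min\{n,6\log_2r\}$ otherwise. Partition the qubits into $b=\lceil n/t\rceil$ blocks of size at most $t$. For a block $T$ and a record $x\in\X^{T^c}$ on the other qubits, let $\tau_x=\tr_{T^c}[(P_x\otimes I)\tau]$ be the unnormalized conditional state of $T$. If $\tau\in\CS$ has rank at most $r$, so does the projector $\Pi_x$ onto the range of $\tau_x$. Define
\[
\L_\tau=\frac1b\sum_{T}3^{-|T^c|}\sum_{x\in\X^{T^c}}P_x\otimes(I-\Pi_x).
\]
Thus $\tr(\rho\L_\tau)$ is the probability that a random block is found outside the range predicted by $\tau$, once the other qubits have been measured in random bases. Let $Q_\tau$ be the spectral projector of $\L_\tau$ for the interval $[0,\eta]$, where $\eta=10^{-5}$, and let $Q_\tau^\perp=I-Q_\tau$.

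\begin{lemma}[Localization]\label{lem:loc}
Let $\rho,\tau\in\CS$ have rank at most $r$, and let $\delta=3\cdot10^{-4}$.
\begin{enumerate}
\item[(i)] If $r=1$, then $\rank Q_\tau\le2^{(1/3+\delta)n}$ and $\tr(\rho Q_\tau^\perp)\le7h^2(\rho,\tau)/\eta$.
\item[(ii)] If $r\ge2$, then $\rank Q_\tau\le r2^{(1/2+\delta)n}$ and $\tr(\rho Q_\tau^\perp)\le2r^{17/6}h(\rho,\tau)/\eta$.
\end{enumerate}
\end{lemma}

It remains to estimate the state inside this subspace. For mixed states, least squares is sufficient. For pure states, Lemma \ref{lem:weak} would give the base $2^{1/3}\kappa\approx2.15$, so we use a better frame.

\begin{lemma}\label{lem:frame}
For every orthogonal projector $Q$ of rank $K$ and every unit vector $w$, there is a dual frame $D^{Q,w}$ such that
\begin{equation}\label{eq:frame}
\max_{\rho\in\CS}\;3^{-n}\sum_x\rho(x)\,\|QD^{Q,w}_xw\|^2\le K^{3/4}\Big(\frac{511}{64}\Big)^{n/4}.
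\end{equation}
The right-hand side is at most $2^n$ when $K\le2^{(1/3+\delta)n}$.
\end{lemma}

Given $Y$, let $Q=Q_{YY^*}$ and define a corrected matrix $F_r(Y)$ as follows.
\begin{itemize}
\item If $r\ge2$, then $F_r(Y)$ is obtained from $Q\tilde\rho_2(\bar D)Q$ by keeping its $r$ eigenvalues of largest modulus.
\item If $r=1$, let $w$ be a unit eigenvector for the largest eigenvalue of $Q\tilde\rho_2(\bar D)Q$, and let $u=Q\tilde\rho_3(D^{Q,w})w$. Then $F_1(Y)=uu^*/\|u\|^2$, or $F_1(Y)=0$ if $u=0$.
\end{itemize}
All choices are made by fixed measurable rules. The localized posterior means are
\begin{equation}\label{eq:mean}
\hat\rho_r=\int F_r(Y)\,\hat\nu_r(\rd Y).
\end{equation}
Our estimator $\hat\rho$ selects among them with the last batch, as specified in Algorithm \ref{alg}.

\begin{theorem}[Risk bound]\label{thm:main}
Let $n\ge1$ and $m\ge4$. If $\rho^0$ is pure, then
\[
\E\|\hat\rho-\rho^0\|_\F^2\le C\,\frac{2^n}{N}.
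\]
If $\rho^0$ has rank $p\ge2$, then
\[
\E\|\hat\rho-\rho^0\|_\F^2\le\frac CN\min\Big\{p^{10/3}\sqrt{m\log N}\;6^{n/2},\;np\,3^n\Big\}.
\]
\end{theorem}

The second term of the minimum is the earlier rate, which is thus retained in every regime. The first is exponentially smaller whenever $p^{14/3}m\le(3/2-c)^n$.

A bound with probability $1-\epsilon$, the form used in \cite{Adel}, follows by the usual median argument. Let $k=\lceil8\log(1/\epsilon)\rceil$ and $m\ge4k$. Compute $\hat\rho$ on $k$ disjoint groups of repetitions, and return the estimate at the centre of the smallest ball containing more than half of them. By the Markov and Hoeffding inequalities, its squared error obeys the above bounds, multiplied by $Ck$, with probability at least $1-\epsilon$.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,m\ge1$ and every estimator $\check\rho$,
\[
\sup_{\rank\rho^0=1}\E\|\check\rho-\rho^0\|_\F^2\ge c\,\frac{2^n}N,\qquad
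\sup_{\rank\rho^0\le2}\E\|\check\rho-\rho^0\|_\F^2\ge c\,\frac{6^{n/2}}{n^2N}.
\]
\end{theorem}

The first inequality is classical and holds for arbitrary measurements \cite{Hayashi}. The second, together with Theorem \ref{thm:main}, shows that the minimax risk over states of rank at most $p$ is $6^{n/2+o(n)}/N$ when $2\le p\le e^{o(n)}$ and $4\le m\le e^{o(n)}$.

\section{Algorithmic implementation}

Algorithm \ref{alg} collects the steps. The batches are formed after the experiment, and the frames only affect the classical processing. The frame $D^{Q,w}$ can be found by convex optimization: the left-hand side of \eqref{eq:frame} is the largest eigenvalue of $3^{-n}\sum_x\|QD_xw\|^2P_x$, and the constraints on $D$ are linear. As in \cite{Adel}, the guarantee concerns exact posterior means. We make no claim on the mixing time of a sampler.

\begin{algorithm}[H]
\caption{Localized Burer--Monteiro estimator}\label{alg}
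\begin{algorithmic}[1]
\State \textbf{Input:} the batches $\mathcal B_1,\dots,\mathcal B_4$.
\State Let $\hat\rho_0$ be the Frobenius projection of $\tilde\rho_2(\bar D)$ onto $\CS$.
\For{$r=1,2,4,\dots,d$}
\State Compute $\hat\rho_r$ from $\mathcal B_1,\mathcal B_2,\mathcal B_3$ by \eqref{eq:mean}.
\EndFor
\State Among these $n+2$ matrices, select the closest to $\tilde\rho_4(\bar D)$ in Frobenius norm.
\State \textbf{Return:} its Frobenius projection $\hat\rho$ onto $\CS$.
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

In the complete measurement setting, the rate $3^n/N$ is not optimal for states of small rank. Pure states can be estimated as accurately as with collective measurements, up to a constant factor. Rank two is exponentially harder, with base $\sqrt6$ for subexponentially many repetitions. For mixed states, our bounds differ by a factor of order $n^2p^{10/3}\sqrt{m\log N}$, so they do not determine the rate when $p$ or $m$ is exponential in $n$. Our constants are large and have not been optimized.

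{\footnotesize
\begin{thebibliography}{99}
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547, 2026.
\bibitem{Adel} T. Adel, A. Agarwal, S. Chr\'etien, E. Massart, D. Mokeev, I. Rungger, A. Thompson. A Langevin sampler for quantum tomography. arXiv:2601.08775, 2026.
\bibitem{Araki} H. Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19:167--170, 1990.
\bibitem{BGK} C. Butucea, M. Gu\c t\u a, T. Kypraios. Spectral thresholding quantum tomography for low rank states. \emph{New J. Phys.} 17:113050, 2015.
\bibitem{Catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{DP} G. M. D'Ariano, P. Perinotti. Optimal data processing for quantum measurements. \emph{Phys. Rev. Lett.} 98:020403, 2007.
\bibitem{DJKR} I. Devetak, M. Junge, C. King, M. B. Ruskai. Multiplicativity of completely bounded $p$-norms implies a new additivity result. \emph{Commun. Math. Phys.} 266:37--63, 2006.
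\bibitem{FL} R. L. Frank, E. H. Lieb. Monotonicity of a relative R\'enyi entropy. \emph{J. Math. Phys.} 54:122201, 2013.
\bibitem{Grewal} S. Grewal, M. Gupta, W. He, A. Sen, M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444, 2026.
\bibitem{GKKT} M. Gu\c t\u a, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. \emph{J. Phys. A} 53:204001, 2020.
\bibitem{Hayashi} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A} 31:4633--4655, 1998.
\bibitem{HPS} H.-Y. Huang, J. Preskill, M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. \emph{FOCS}, 2024.
\bibitem{MA} T. T. Mai, P. Alquier. Pseudo-Bayesian quantum tomography with rank-adaptation. \emph{J. Statist. Plann. Inference} 184:62--76, 2017.
\bibitem{Sanchez} J. S\'anchez. Entropic uncertainty and certainty relations for complementary observables. \emph{Phys. Lett. A} 173:233--239, 1993.
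\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.
\bibitem{Zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34:2180--2210, 2006.
\bibitem{Zhu} H. Zhu. Quantum state estimation with informationally overcomplete measurements. \emph{Phys. Rev. A} 90:012115, 2014.
\end{thebibliography}}

\section{Appendix}

We first describe a family of dual frames. For $v\in\R^3$ and $y=(a,s)\in\X$, let
\[
E_y(v)=\tfrac12\big(I+v\cdot\sigma+3(s-v_a)\sigma_a\big).
\]
Testing on $I,\sigma_1,\sigma_2,\sigma_3$ shows that this is a dual frame on one qubit. If each $D^y$ is a dual frame on $n-1$ qubits, then
\begin{equation}\label{eq:rec}
D_{(y,z)}=E_y(v)\otimes D^y_z
\end{equation}
is a dual frame on $n$ qubits, as one checks on product matrices. Taking $v=0$ at every step gives $\bar D$.

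Suppose that the first qubit of $\rho\in\CS$ is in the state $\frac12(I+v\cdot\sigma)$, with $\|v\|\le1$. Put $q_y=(1+sv_a)/6$, and let $\rho^y$ be the normalized state of the other qubits given $y$, chosen arbitrarily if $q_y=0$. Then
\begin{equation}\label{eq:chain}
3^{-n}\rho(y,z)=q_y\,3^{-(n-1)}\rho^y(z).
\end{equation}

\subsection{Proof of Lemma \ref{lem:weak}}

Let $\vc$ denote coordinates in the orthonormal basis $(I,\sigma_1,\sigma_2,\sigma_3)/\sqrt2$ and its tensor powers. Set $M_\rho=3^{-n}\sum_x\rho(x)\vc(\bar D_x)\vc(\bar D_x)^*$. By \eqref{eq:chain} and induction on $n$,
\[
M_\rho=\sum_yq_y\vc(E_y(0))\vc(E_y(0))^*\otimes M_{\rho^y}
\preceq\frac{\kappa^{n-1}}2\begin{pmatrix}1&v^\top\\v&3I_3\end{pmatrix}\otimes I\preceq\kappa^nI,
\]
since the $4\times4$ matrix has largest eigenvalue $2+\sqrt{1+\|v\|^2}\le2\kappa$. The same induction, with $\sum_yq_yE_y(0)^2=\frac12(5I+v\cdot\sigma)\preceq3I$, completes the proof of \eqref{eq:weak}.

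Let $\Delta=\rho-\tau$. By duality, Cauchy--Schwarz and \eqref{eq:weak},
\[
\|\Delta\|_\F^2=3^{-n}\sum_x\Delta(x)\tr(\Delta\bar D_x)\le\Big(3^{-n}\sum_x\frac{\Delta(x)^2}{\rho(x)+\tau(x)}\Big)^{1/2}\big(\kappa^n\tr(\rho+\tau)\big)^{1/2}\|\Delta\|_\F,
\]
with $0/0=0$. The inequality $(\alpha-\beta)^2\le2(\alpha+\beta)(\sqrt\alpha-\sqrt\beta)^2$ gives \eqref{eq:FH}.\qed

\subsection{Proof of Lemma \ref{lem:loc}}

\paragraph{Dimension.} Entropies are in bits here, and $H_2$ is the binary entropy. Let $K=\rank Q_\tau$, which is positive because $\tr(\tau\L_\tau)=0$. Purify $\omega=Q_\tau/K$ with a system $R$. Measure each qubit in an independent uniform Pauli basis, and let $X_j$ be the record of block $T_j$. Given all the records, $R$ is pure. The chain rule and the monotonicity of conditional mutual information give
\begin{equation}\label{eq:ent}
\log_2K=S(R)=\sum_{j=1}^bI(X_j:R\mid X_{<j})\le\sum_{j=1}^b\Big[I(X_j:X_{>j}\mid X_{<j})+I(X_j:R\mid X_{\ne j})\Big].
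\end{equation}

The record of a qubit with Bloch vector $v$ has entropy
\[
\log_23+\frac13\sum_aH_2\Big(\frac{1+v_a}2\Big)\ge\log_23+\frac13\sum_a(1-v_a^2)\ge\log_23+\frac23 .
\]
This is the uncertainty relation of \cite{Sanchez}, obtained here from $H_2(u)\ge4u(1-u)$. It remains valid conditionally on records of other qubits. Hence $S(X_j\mid X_{\ne j})\ge|T_j|(\log_23+2/3)$, while $S(X_j\mid X_{<j})\le|T_j|\log_26$. The first term in the bracket of \eqref{eq:ent} is therefore at most $|T_j|/3$.

Given $X_{\ne j}=x$, the joint state of $T_j$ and $R$ is pure. The second term thus equals the mean entropy of $\bar\omega_x=\omega_x/\tr\omega_x$. Let $\epsilon_x=1-\tr(\bar\omega_x\Pi_x)$. Pinching by $\{\Pi_x,I-\Pi_x\}$ cannot decrease entropy, so
\[
S(\bar\omega_x)\le\log_2r+H_2(\epsilon_x)+t\epsilon_x .
\]
The mean of $\epsilon_x$ over $j$ and $x$ is $\tr(\omega\L_\tau)\le\eta$. Using concavity, $b\le n$, $bt\le2n$ and $H_2(\eta)+2\eta\le\delta$, we get
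\[
\log_2K\le n/3+b\log_2r+\delta n .
\]
This is the claim for $r=1$. For $r\ge2$, note that $b\log_2r\le n/6+\log_2r$.

\paragraph{Mass outside the subspace.} Since $Q_\tau^\perp\preceq\L_\tau/\eta$, it suffices to bound $\tr(\rho\L_\tau)$. For each block $T$,
\begin{equation}\label{eq:split}
3^{-|T^c|}\sum_xh^2(\rho_x,\tau_x)=h^2(\rho,\tau),\qquad 3^{-|T^c|}\sum_x\tr(\rho_x+\tau_x)=2 .
\end{equation}

Suppose that $\rho_x$ and $\tau_x$ have rank at most one, with traces $\alpha>0$ and $\beta$. Write $\tr(\rho_x(I-\Pi_x))=\alpha\gamma$, where $0\le\gamma\le1$. Then $\|\rho_x-\tau_x\|_\F^2=(\alpha-\beta)^2+2\alpha\beta\gamma\ge\frac12(\alpha+\beta)^2\gamma$. Applying \eqref{eq:FH} on $T$ yields
\begin{equation}\label{eq:pure}
\tr(\rho_x(I-\Pi_x))\le4\kappa^{|T|}h^2(\rho_x,\tau_x),
\end{equation}
which also holds if $\alpha=0$. With $|T|=1$, \eqref{eq:split} gives $\tr(\rho\L_\tau)\le4\kappa h^2(\rho,\tau)$. This proves (i).

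In general, $(I-\Pi_x)\rho_x(I-\Pi_x)$ is a compression of $\rho_x-\tau_x$ of rank at most $r$. Its trace is therefore at most $\sqrt r\|\rho_x-\tau_x\|_\F$. By \eqref{eq:FH}, Cauchy--Schwarz and \eqref{eq:split}, $\tr(\rho\L_\tau)\le2\sqrt{r\kappa^t}\,h(\rho,\tau)$. For $r\ge2$ we have $\kappa^t\le r^{6\log_2\kappa}\le r^{14/3}$, which proves (ii).\qed

\subsection{Proof of Lemma \ref{lem:pac}}

Write $\rho^0=Y^0Y^{0*}$, $h_Y=h(\rho^0,YY^*)$ and $\Lambda(Y)=\prod_{x\in\mathcal B_1}(\tr(P_xYY^*)/\rho^0(x))^{1/2}$. Independence and $u\le e^{u-1}$ give $\E\Lambda(Y)\le e^{-N'h_Y^2/2}$.

Let $\theta=d/(d+N')$. Decompose $Y=\alpha Y^0+Z$ with $Z\perp Y^0$. The cap $\{|\alpha|^2\ge1-\theta\}$ has prior mass $\theta^{dr-1}$, and the prior restricted to it is invariant under $Z\mapsto e^{i\varphi}Z$. The function $\zeta\mapsto\log\|P_x(\alpha Y^0+\zeta Z)\|_\F^2$ is subharmonic. Hence the mean of $\log\tr(P_xYY^*)$ over the cap is at least $\log((1-\theta)\rho^0(x))$. By Jensen's inequality, almost surely,
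\[
\int\Lambda\,\rd\nu_r\ge\theta^{dr-1}(1-\theta)^{N'/2}\ge\Big(\frac d{2N'}\Big)^{dr-1}e^{-d/2}.
\]
Since $\rd\hat\nu_r=\Lambda\,\rd\nu_r/\int\Lambda\,\rd\nu_r$, another use of Jensen's inequality gives
\begin{equation}\label{eq:pac}
\frac{N'}4\,\E\int h_Y^2\,\rd\hat\nu_r\le\log\E\int e^{N'h_Y^2/4}\rd\hat\nu_r\le\frac d2+(dr-1)\log\frac{2N'}d+\log\int e^{-N'h_Y^2/4}\rd\nu_r .
\end{equation}
The last term is nonpositive, which proves the first claim.

Let $r=1$ and $Q=Q_{\rho^0}$, so that $QY^0=Y^0$. Lemma \ref{lem:loc}(i) gives $h_Y^2\ge\eta\|Q^\perp Z\|^2/7$. Inequality \eqref{eq:pure}, with $T$ the set of all qubits, gives $h_Y^2\ge\|Z\|^2/(4\kappa^n)$. Thus $h_Y^2\ge Z^*GZ$, where $G=\frac\eta{14}Q^\perp+\frac1{8\kappa^n}I$ acts on $(Y^0)^\perp$, and
\[
-\log\det G\le d\log(14/\eta)+2^{(1/3+\delta)n}\log(8\kappa^n)\le Cd .
\]
Under $\nu_1$, the vector $Z$ is uniform on the unit ball of $\C^{d-1}$, with density $(d-1)!/\pi^{d-1}$. Extending the integral to $\C^{d-1}$,
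\[
\int e^{-N'h_Y^2/4}\rd\nu_1\le\frac{(d-1)!}{\det G}\Big(\frac4{N'}\Big)^{d-1}\le e^{Cd}\Big(\frac{4d}{N'}\Big)^{d-1}.
\]
The right-hand side of \eqref{eq:pac} is then at most $Cd$.\qed

\subsection{Proof of Lemma \ref{lem:frame}}

For $\rho\in\CS$, define $D^\rho$ recursively by \eqref{eq:rec}, with $v$ the Bloch vector of the first qubit of $\rho$ and $D^y=D^{\rho^y}$. Let $\Phi_\rho(W)=3^{-n}\sum_x\rho(x)D^\rho_xWD^\rho_x$ and $\lambda=511/64$. We show that, for every finite-dimensional system $R$ and every $Z\succeq0$ on $R\otimes\C^d$, with marginal $Z_R$,
\begin{equation}\label{eq:cb}
\|(\id\otimes\Phi_\rho)Z\|_4^4\le\lambda^n\|Z_R\|_4^4 .
\end{equation}

\paragraph{Step 1: sums.} Let $\Phi_j$ be finitely many completely positive maps, and let $Z_j\succeq0$. Suppose that $\|(\id\otimes\Phi_j)Z\|_4^4\le\mu\|Z_R\|_4^4$ for all $Z$ of the form $GZ_jG^*$, with $G$ acting on $R$. We claim that
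\begin{equation}\label{eq:sum}
\Big\|\sum_j(\id\otimes\Phi_j)Z_j\Big\|_4^4\le\mu\|\zeta\|_4^4,\qquad\zeta=\sum_j(Z_j)_R .
\end{equation}
Consider $\mathcal Q(X,\tau)=\|\tau^{-3/8}X\tau^{-3/8}\|_4^4$, for positive semidefinite $X,\tau$ with $X$ supported on the range of $\tau$, inverses being taken on that range. This function is jointly convex \cite{FL} and homogeneous of degree one, hence subadditive. Put
\[
X_j=\zeta^{3/2}[(\id\otimes\Phi_j)Z_j]\zeta^{3/2},\qquad\tau_j=\zeta^{3/2}(Z_j)_R\,\zeta^{3/2}.
\]
As $\sum_j\tau_j=\zeta^4$, the left-hand side of \eqref{eq:sum} is $\mathcal Q(\sum_jX_j,\sum_j\tau_j\otimes I)$. For $G=\tau_j^{-3/8}\zeta^{3/2}$, the marginal of $GZ_jG^*$ is $\tau_j^{1/4}$. The hypothesis then gives $\mathcal Q(X_j,\tau_j\otimes I)\le\mu\tr\tau_j$, and summing proves \eqref{eq:sum}.

\paragraph{Step 2: one qubit.} Let $n=1$. By Step 1 we may take $Z$ of rank one. Let $\omega$ be its marginal on the qubit, scaled so that $\tr\omega^4=\|Z_R\|_4^4=1$. With $g=(1,v_1,v_2,v_3)^\top$, set
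\[
M=2\sum_yq_y\vc(E_y(v))\vc(E_y(v))^*=gg^\top+3\diag(0,1-v_1^2,1-v_2^2,1-v_3^2).
\]
Let $\Omega$ be the $4\times4$ matrix of right multiplication by $\omega$. By the Schmidt decomposition, $(\id\otimes\Phi_\rho)Z$ has the same nonzero spectrum as $\frac12\Omega^{1/2}M\Omega^{1/2}$. The Araki--Lieb--Thirring inequality \cite{Araki} gives $\tr(\Omega^{1/2}M\Omega^{1/2})^4\le\tr(M^2\Omega^2M^2\Omega^2)$.

Write $\omega^2=(s_0I+s_1u\cdot\sigma)/\sqrt2$, with $\|u\|=1$ and $s_0^2+s_1^2=1$. Right multiplication by $u\cdot\sigma$ is a Hermitian involution $S$ with real part $\left(\begin{smallmatrix}0&u^\top\\u&0\end{smallmatrix}\right)$. We obtain
\begin{equation}\label{eq:quad}
32\,\|(\id\otimes\Phi_\rho)Z\|_4^4\le A+2s_0s_1B-\tfrac12s_1^2\|[M^2,S]\|_\F^2,\qquad A=\tr M^4,\quad B=\tr(M^4S).
\end{equation}
We must show that the right-hand side is at most $255.5$.

Let $e\le1$, $e_2$, $e_3$ be the elementary symmetric functions of $v_1^2,v_2^2,v_3^2$. We have $M-3I=\diag(g)(\mathbf 1\mathbf 1^\top-3I)\diag(g)$. Its principal minors show that the elementary symmetric functions of its eigenvalues are $-2(1+e)$, $3(e+e_2)$, $0$ and $-27e_3$. Newton's identities yield
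\[
A=\big(244-164e+162e^2-80e^3+16e^4\big)-e_2\big(156-156e+48e^2-18e_2\big)+108e_3 .
\]
The second bracket is at least $42$, because $e_2\le1/3$. Also $108e_3\le12ee_2\le12e_2$. The first bracket is convex in $e$, with values $244$ at $0$ and $178$ at $1$. Hence $A\le244-66e$, and
\[
L:=255.5-A\ge11.5+66e .
\]

Next write $M^2=\left(\begin{smallmatrix}\alpha&\beta^\top\\\beta&\Gamma\end{smallmatrix}\right)$, where $\alpha=1+e$ and $\beta_a=v_a(4+e-3v_a^2)$. The function $\xi\mapsto\xi(4+e-3\xi)^2$ is concave on $[0,e]$, so $\|\beta\|^2\le16e$. Let $z=\|(\Gamma-\alpha I)u\|$. The off-diagonal blocks of the real part of $[M^2,S]$ give $\frac12\|[M^2,S]\|_\F^2\ge z^2$. Moreover $B=2\beta^\top(\Gamma+\alpha I)u$, so by Cauchy--Schwarz,
\[
B^2\le64e(z+2\alpha)^2\le64e\Big(1+\frac{4\alpha^2}L\Big)(L+z^2)\le L(L+z^2).
\]
The last step amounts to $L(L-64e)\ge256e(1+e)^2$. It holds because
\[
(11.5+66e)(11.5+2e)-256e(1+e)^2=132.25+526e-380e^2-256e^3
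\]
is concave on $[0,1]$ and positive at both ends. Thus $2s_0s_1B\le s_0^2L+s_1^2(L+z^2)$, and \eqref{eq:quad} is at most $A+L=255.5$. This proves \eqref{eq:cb} for $n=1$.

\paragraph{Step 3: induction.} Let $R'$ consist of $R$ and the first qubit, and let $Z_y=q_yE_y(v)ZE_y(v)$. By \eqref{eq:chain}, $(\id_R\otimes\Phi_\rho)Z=\sum_y(\id_{R'}\otimes\Phi_{\rho^y})Z_y$. Step 1 with $\mu=\lambda^{n-1}$, followed by Step 2, gives
\[
\|(\id\otimes\Phi_\rho)Z\|_4^4\le\lambda^{n-1}\Big\|\sum_yq_yE_y(v)Z_{R'}E_y(v)\Big\|_4^4\le\lambda^n\|Z_R\|_4^4 .
\]

\paragraph{Step 4: one frame for all states.} Let $V(D,\rho)=3^{-n}\sum_x\rho(x)\|QD_xw\|^2$. By H\"older's inequality and \eqref{eq:cb} with trivial $R$,
\[
V(D^\rho,\rho)=\tr\big(Q\,\Phi_\rho(ww^*)\big)\le K^{3/4}\lambda^{n/4}.
\]
The closed convex hull of the frames $D^\rho$ is a compact set of dual frames. The function $V$ is continuous, convex in $D$ and linear in $\rho$. The minimax theorem now gives \eqref{eq:frame}. The last assertion follows from $2^{3\delta}\le512/511$.\qed

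\subsection{Proof of Theorem \ref{thm:main}}

We use the matrix Bernstein inequality \cite{Tropp}. If $Z_i$ are independent centred Hermitian $d\times d$ matrices with $\|Z_i\|\le B$ and $\|\sum_i\E Z_i^2\|\le V$, then
\[
\P\Big(\Big\|\sum_iZ_i\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2V+2Bu/3}\Big).
\]
Integration gives $\E\|\sum_iZ_i\|^2\le C(nV+n^2B^2)$.

Let $r$ be the smallest power of two with $r\ge p$, so $r<2p$. By convexity, the risk of $\hat\rho_r$ is at most that of $F_r(Y)$ with $Y\sim\hat\nu_r$. Expectations below include this draw. Let $Q=Q_{YY^*}$, $K=\rank Q$ and $\xi=\tilde\rho_2(\bar D)-\rho^0$. Note that $\xi$ is independent of $Q$.

Summing \eqref{eq:weak} over an orthonormal basis of the range of $Q$ gives $3^{-n}\sum_x\rho^0(x)\|Q\bar D_xw\|^2\le K\kappa^n$ for all unit $w$. By Lemma \ref{lem:loc}, $K\kappa^n\le r\,2.42^n$. Since $\|\bar D_x\|=2^n$, Bernstein's inequality applies to $Q\xi Q$, given $Q$, with
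\begin{equation}\label{eq:VB}
V=r\,2.42^n/N',\qquad B=2^{n+1}/N'.
\end{equation}

\paragraph{Pure states.} Let $\rho^0=\psi\psi^*$, so $r=1$. Lemmas \ref{lem:pac} and \ref{lem:loc}(i) give $\E\|Q^\perp\psi\|^2\le Cd/N$. Let $\mathcal A$ be the event that $\|Q^\perp\psi\|\le1/16$ and $\|Q\xi Q\|\le1/8$. By Markov's inequality, \eqref{eq:VB} and $2.42^n\le N^{5/6}$,
\[
\P(\mathcal A^c)\le Cd/N+2d\exp(-cN^{1/6})\le Cd/N .
\]
On $\mathcal A$ we have $\|Q\tilde\rho_2(\bar D)Q-\rho^0\|\le1/4$, and hence $|\psi^*w|^2\ge1/2$.

The third batch is independent of $(Q,w)$. Given $(Q,w)$, the vector $u$ is an average of independent terms, with mean $(\psi^*w)Q\psi$. Its total variance is at most $d/N'$, by Lemmas \ref{lem:loc}(i) and \ref{lem:frame}. Therefore
\[
\E\|u-(\psi^*w)\psi\|^2\le d/N'+\E\|Q^\perp\psi\|^2\le Cd/N .
\]
Finally, $\|F_1(Y)-\rho^0\|_\F^2\le2\,\mathrm{dist}(\psi,\C u)^2$. This is always at most $2$, and on $\mathcal A$ it is at most $4\|u-(\psi^*w)\psi\|^2$. Hence $\E\|\hat\rho_1-\rho^0\|_\F^2\le Cd/N$.

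\paragraph{Mixed states.} The matrix $Q\rho^0Q$ has rank at most $r$, and $F_r(Y)$ is a best approximation of $Q\rho^0Q+Q\xi Q$ of rank at most $r$ in operator norm. So $F_r(Y)-Q\rho^0Q$ has rank at most $2r$ and norm at most $2\|Q\xi Q\|$. Also $\|\rho^0-Q\rho^0Q\|_\F^2\le2\|Q^\perp\rho^0\|_\F^2\le2\tr(\rho^0Q^\perp)$. By \eqref{eq:VB} and Lemmas \ref{lem:pac} and \ref{lem:loc}(ii),
\[
\E\|\hat\rho_r-\rho^0\|_\F^2\le Cr^2\,\frac{n\,2.42^n}N+Cr^{17/6}\sqrt{\frac{rd\log N}N}\le Cp^{10/3}\sqrt{m\log N}\;\frac{6^{n/2}}N .
\]
We used $2.42<\sqrt6$ and $\sqrt{d/N}=\sqrt m\,6^{n/2}/N$.

For the other term of the minimum, let $\Delta=\hat\rho_0-\rho^0$. It is traceless and has at most $p$ negative eigenvalues, so its trace norm is at most $2\sqrt p\|\Delta\|_\F$. The projection inequality gives $\|\Delta\|_\F^2\le\tr(\xi\Delta)\le2\sqrt p\,\|\xi\|\,\|\Delta\|_\F$. By \eqref{eq:weak} and Bernstein's inequality, $\E\|\Delta\|_\F^2\le Cnp3^n/N$.

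\paragraph{Selection.} Condition on the first three batches. Fix a candidate $\tau$, let $\tau'$ be the selected one, and put $\xi'=\tilde\rho_4(\bar D)-\rho^0$. Let $\zeta$ be the maximum of $|\tr(\xi'(\omega-\tau))|/\|\omega-\tau\|_\F$ over the candidates $\omega$, with $0/0=0$. The selection rule gives
\[
\|\tau'-\rho^0\|_\F^2-\|\tau-\rho^0\|_\F^2\le2\tr(\xi'(\tau'-\tau))\le2\zeta\big(\|\tau'-\rho^0\|_\F+\|\tau-\rho^0\|_\F\big).
\]
Hence $\|\tau'-\rho^0\|_\F\le\|\tau-\rho^0\|_\F+2\zeta$. By \eqref{eq:weak}, $\E\zeta^2\le(n+1)\kappa^n/N'\le Cd/N$, since $\kappa<2$. This term is absorbed by each of the bounds above, and the final projection onto $\CS$ does not increase the error.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

For a uniformly random pure state, any pure estimate based on $N$ copies has mean fidelity at most $(N+1)/(N+d)$ \cite{Hayashi}. Replacing $\check\rho$ by a nearest pure state at most doubles its error. The first supremum is thus at least $(d-1)/(2(N+d))\ge cd/N$.

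For the second, we use Assouad's hypercube method. Let $J$ be the set of bit strings of weight $j=\lceil n/2\rceil$, and $K=|J|\ge d/(2\sqrt n)$. Let $\phi=K^{-1/2}\sum_{z\in J}\varepsilon_z|z\rangle$, with independent uniform signs $\varepsilon_z$. For $\gamma\in(0,1/2]$ and a unit vector $\chi$, both chosen below, set
\[
\psi_\phi=\sqrt{1-\gamma}\,|0^n\rangle+\sqrt\gamma\,\phi,\qquad\rho_\phi=\tfrac12(\psi_\phi\psi_\phi^*+\chi\chi^*).
\]
Write $g_x=\langle0^n|P_x|0^n\rangle$, $\omega_x=\E\,\phi^*P_x\phi\le1/K$ and $f_x=\chi^*P_x\chi$. The mean state $\bar\rho$ satisfies $\bar\rho(x)=\frac12((1-\gamma)g_x+\gamma\omega_x+f_x)$. The symmetry $\phi\mapsto-\phi$ and the bound $\E(\phi^*P_x\phi)^2\le3\omega_x^2$ give
\[
\mathrm{Var}\,\rho_\phi(x)\le\gamma(1-\gamma)g_x\omega_x+\tfrac12\gamma^2\omega_x^2 .
\]
Bounding the Kullback--Leibler divergence from $\bar\rho$ by the $\chi^2$-divergence, the mutual information $\mathcal I$ between the signs and the data satisfies, in nats,
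\[
\mathcal I\le N3^{-n}\sum_x\frac{\mathrm{Var}\,\rho_\phi(x)}{\bar\rho(x)}\le N3^{-n}\sum_x\Big(2\gamma\,\omega_x\mathbf 1_{g_x>0}+\frac{\gamma^2\omega_x^2}{\gamma\omega_x+f_x}\Big).
\]
Here $3^{-n}\sum_x\omega_x\mathbf 1_{g_x>0}=(2/3)^j$, the probability that none of $j$ given qubits is measured along the $z$ axis. If $\chi$ is uniformly random, each $f_x$ has density at most $d$ on $[0,1]$. The mean of $\omega_x^2/(\gamma\omega_x+f_x)$ is then at most
\[
d\,\omega_x^2\log\Big(1+\frac1{\gamma\omega_x}\Big)\le\frac d{K^2}\log\Big(1+\frac d\gamma\Big).
\]
We can therefore fix $\chi$ such that
\[
\mathcal I\le2N\gamma(2/3)^{n/2}+4nN\gamma^2\log(1+d/\gamma).
\]
Take $\gamma=c_06^{n/2}/(n^2N)$ with $c_0\le1/2$. Then $N\gamma^2=c_0^2d/(n^4m)$ and $\log(1+d/\gamma)\le Cnm/c_0$. Thus $\mathcal I\le Cc_0d/n^2\le K/8$ for a small enough absolute $c_0$.

The signs are independent, so their individual mutual informations $\mathcal I_z$ with the data sum to at most $\mathcal I$. By Pinsker's inequality, any guess of $\varepsilon_z$ is wrong with probability at least $\frac12-\sqrt{\mathcal I_z/2}$. The expected number of wrong guesses is therefore at least $K/4$. Now
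\[
\langle z|\big(\rho_\phi-\tfrac12\chi\chi^*\big)|0^n\rangle=\tfrac12\varepsilon_z\sqrt{\gamma(1-\gamma)/K}.
\]
Guess $\varepsilon_z$ from the real part of the same entry of $\check\rho-\frac12\chi\chi^*$. Each wrong guess contributes at least $\gamma/(8K)$ to $\|\check\rho-\rho_\phi\|_\F^2$. The mean risk over $\phi$ is thus at least $\gamma/32$.\qed

\end{document}
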